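# Filters of optimal order of dimension for the conditional law of the hidden statistics in generic Littlewood models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Littlewood's software reliability model, a hidden Markov chain on $n$ modules drives an observed failure process. Ledoux obtained finite-dimensional filters for the conditional means of the transition counts and sojourn times. We consider their whole conditional law. We assume that both rate matrices are irreducible, that every module can fail, and that the rates avoid a Lebesgue null set. The state of a filter must be continuous in the failure times. Its total variation error must be at most $\varepsilon$ on every regular history of any length, where regularity excludes histories dominated by bursts or long silences. For a fixed model, the least dimension of such a filter is of order $\log(1/\varepsilon)$ for one statistic. For all the statistics together it is of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{\nu}$, where $\nu$ is an explicit rank, equal to $n^2-1$ when all rates are positive. For the exact joint moments up to order $p$, it is of order $p^\nu$.

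**Keywords:** Filtering, Markovian arrival process, Conditional law, Cumulants, Minimal dimension.

## 1 Introduction

An architecture-based reliability model has to be calibrated from failure times which do not reveal the component at fault. In the model of [Littlewood, 1975], the active module is a continuous-time Markov chain $X$ on $\{1,\dots,n\}$, and only the number $N_t$ of failures up to time $t$ is observed. Two matrices describe the pair $(N,X)$:

- $D_1(j,i)$ is the rate of a move from $i$ to $j$ with a failure, and $D_1(i,i)$ is the failure rate inside module $i$.
- $D_0(j,i)$, $j\ne i$, is the rate of a move without failure. The diagonal of $D_0$ makes the columns of $D_0+D_1$ sum to zero.

The sufficient statistics of the complete data are the corresponding transition counts $\mathcal L_t^{1,ji}$, $\mathcal L_t^{0,ji}$ and the sojourn times $\mathcal O_t^{(i)}$.

Theorem 1 of [Ledoux, 2005] gives finite-dimensional filters for the conditional means of these statistics, following [Zeitouni and Dembo, 1988] and [Elliott *et al.*, 1995]. Extensions and variants appear in [Ledoux, 2007], [Elliott and Malcolm, 2008], [Ephraim and Mark, 2013] and [Damian *et al.*, 2018]. Higher moments also obey finite recursions, see [Cappé *et al.*, 2005, Chapter 4]. However, a credible region for the numbers of failures caused by the modules requires the conditional *law*. The usual exact method adds the counts to the hidden state, as in [Aston and Martin, 2007], and its dimension grows with the length of the record.

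We determine, up to constant factors, the dimension needed to filter this law with a given accuracy, uniformly in time. The result holds for almost every model with irreducible $D_0,D_1$ in which every module can fail, and it concerns the worst error over regular histories. The filter is explicit, and the lower bound covers every filter whose state is continuous in the data. To our knowledge neither bound was known.

Several tools come from elsewhere. The upper bound adapts the Fourier and moment-matching method that [Diakonikolas *et al.*, 2016] use for sums of independent vectors, where powers of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ also occur. Expansions of fixed order for inhomogeneous Markov chains are in [Dolgopyat and Hafouta, 2023]. Lemma 1 is of the type used by [Han and Marcus, 2006], and Lemma 2 extracts Bernoulli parts as in [McDonald, 1979]. The similarity invariance behind Lemma 4 is classical [Telek and Horváth, 2007]. So are the use of Lie algebras in filtering [Hazewinkel and Marcus, 1981] and that of the Borsuk–Ulam theorem in nonlinear approximation [DeVore *et al.*, 1989].

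The main new step is the construction of a history with $O(p^\nu)$ failures near which all cumulants up to order $p$ of $\nu$ statistics can be moved independently, with a conditioning only exponential in $p$.

## 2 Finite-dimensional filters for the conditional law

### Notation and conventions

- Throughout, $n\ge2$, the law $x_0$ of $X_0$ is arbitrary, and we assume

  **(P)** $D_0$ and $D_1$ are irreducible, and $D_1(i,i)>0$ for all $i$.

  The pattern of positive rates is fixed. "Almost every model" refers to Lebesgue measure on these rates.
- A *history* $y=(\tau_1,\dots,\tau_K;s)$ lists the inter-failure durations and the time $s\ge0$ since the last failure. Its duration is $t=\tau_1+\dots+\tau_K+s$. A *word* is a history with $s=0$.
- Fix $R\ge2$. Failure $k<K$ is *isolated* if $\tau_k,\tau_{k+1}\ge1/R$. A history is *regular* if $t\le RK$ and at least $K/R$ failures are isolated.
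- A *filter of dimension $d$* is a map $y\mapsto Z(y)\in\mathbb R^d$, continuous for each fixed $K$, followed by an arbitrary read-out. This includes non-exploding equations $dZ_t=f(Z_t)dt+g(Z_{t-})dN_t$ with $f$ locally Lipschitz and $g$ continuous. A read-out for a law may be a signed measure.
- $|u|$ is the maximum norm, $|u|_1$ the $\ell^1$ norm, and $\|\cdot\|$ the total variation norm. For a multi-index, $|\alpha|$ is the total degree.
- Positive constants $C,c$ may change from line to line. They depend only on the model, the selected statistics and $R$.

### 2.1 Basic material on the hidden statistics

Only counts with a positive rate are considered. The sojourn times add up to $t$, the failure counts add up to $N_t$, and the entrances to and exits from a module balance, up to terms in $X_0$ and $X_t$. To remove these relations, choose a module $o$ and a spanning tree, orientation ignored, made of transitions of $D_0$. Delete $\mathcal O^{(o)}$, $\mathcal L^{1,oo}$ and the counts $\mathcal L^{0,ji}$ on the tree. We call what remains the *full vector*. Together with $(t,N_t,X_0,X_t)$, it determines all the statistics.

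Let $H_t$ be any non-empty subvector of the full vector, with $q$ coordinates. Any single statistic is obtained for a suitable choice of $o$ and of the tree.

Given a history and $X_0$, a hidden path has conditional weight proportional to

$$\prod_{i,j}D_1(j,i)^{\mathcal L_t^{1,ji}}\prod_{j\neq i}D_0(j,i)^{\mathcal L_t^{0,ji}}\prod_i e^{D_0(i,i)\mathcal O_t^{(i)}}.\tag{1}$$

This defines the conditional law for every history, and it attaches each statistic to one entry of $(D_0,D_1)$. For $u\in\mathbb C^q$, define $D_0(u),D_1(u)$ as follows. The entry attached to coordinate $e$ of $H$ is multiplied by $\exp(u_e)$ if this coordinate is a count, and increased by $u_e$ if it is a sojourn time. Put

$$P_y(u)=e^{sD_0(u)}\,D_1(u)e^{\tau_KD_0(u)}\cdots D_1(u)e^{\tau_1D_0(u)}.$$

Expanding the exponentials in the off-diagonal entries of $D_0$ shows that $P_y(0)_{ji}$ is the total weight of the paths from $i$ to $j$. The substitution multiplies (1) by $e^{u\cdot H_t}$, so

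$$P_y(u)_{ji}=P_y(0)_{ji}\;\mathbb E[e^{u\cdot H_t}\mid y,\ X_0=i,\ X_t=j].\tag{2}$$

**Lemma 1** *There is $\delta\in(0,1]$ with the following property. Let $K\ge n$, and let $b$ be a row and $x$ a column, both nonnegative and nonzero. On $|u|\le\delta$, the function $\log\big(bP_y(u)x/bP_y(0)x\big)$ is analytic and bounded by $C(K+t)$. This remains true, jointly in all variables, if the $\tau_k$ in the numerator receive complex increments of modulus at most $\delta$. Moreover,*

$$\sum_j b_j|(P_y(u)x)_j|\le2|bP_y(u)x|,\qquad \sum_i|(bP_y(u))_i|\,x_i\le2|bP_y(u)x|.\tag{3}$$

*Proof.* Split $P_y(0)$ into at most $K+t$ factors $e^{D_0}$ or $D_1e^{aD_0}$, and a last factor $e^{aD_0}$, with $a\in[0,1]$. All but the last are irreducible with positive diagonal, so a product of $n$ of them is positive. By grouping factors we get $P_y(0)=M_J\cdots M_1$, where $J\le K+t$ and all entries of the $M_k$ lie in a fixed interval $[1/B,B]$. Put $\omega=B^{-2}$. For small $\delta$, the entries of the perturbed groups $M_k'$ differ from those of $M_k$ by a relative amount at most $\omega/6$.

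Let $b_J=b$ and $b_{k-1}=b_kM_k$. The matrix $S_k=\operatorname{diag}(b_k)M_k\operatorname{diag}(b_{k-1})^{-1}$ is column-stochastic, and each column dominates $\omega b_k^\top/|b_k|_1$. Hence $|S_k\pi|_1\le2-\omega$ for every complex $\pi$ with $\mathbf 1^\top\pi=1$ and $|\pi|_1\le2$.

Define $S_k'$ from $M_k'$ with the same diagonal matrices, and set

$$\pi_0=\operatorname{diag}(b_0)x/b_0x,\qquad c_k=\mathbf 1^\top S_k'\pi_{k-1},\qquad \pi_k=S_k'\pi_{k-1}/c_k .$$

By induction, $|c_k-1|\le\omega/3$ and $|\pi_k|_1\le(2-\omega+\omega/3)/(1-\omega/3)=2$. The logarithm in the statement equals $\sum_k\log c_k$. The first inequality in (3) is $|\pi_J|_1\le2$, and the second follows by transposition. ∎

**Lemma 2** *There is a product $\Lambda$ of uniform laws, on $\{0,1\}$ for each count and on a fixed interval for each sojourn time, with the following property. For a regular history with $K\ge C$, the law of $H_t$ given $(y,X_0,X_t)$ equals*

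$$\Lambda^{*\lfloor cK\rfloor}*\pi'+\pi'',$$

*where $\pi',\pi''$ are nonnegative measures and $\|\pi''\|\le Ce^{-cK}$.*

*Proof.* It suffices to treat the full vector. Put $a=1/(2R)$ and centre a window of length $2a$ at each isolated failure. Condition also on the states at the ends of the windows. By (1), the contributions to $H_t$ of the windows and of the remaining time are then independent. The law of a window contribution depends only on its end states.

Fix these end states and a count coordinate $e$. We build two transition sequences between them, each with one failure. In the first, the failure is $o\to o$. In the second, it is the transition counted by $e$ if that is a failure transition, and $o\to o$ otherwise.

In each sequence, the transitions before and after the failure must form two integer flows with prescribed sources and sinks. Start with the signed flows carried by the tree. If $e$ counts a transition without failure, add to one flow of the second sequence the unit circulation through $e$ and the tree. Then add to all four flows the same large integer circulation, positive on every transition of $D_0$. By Euler's theorem, each flow is now that of a walk visiting all modules. The counts of the two sequences in the full vector differ by one in coordinate $e$ and agree elsewhere.

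Along such a walk, the sojourn vector has a Dirichlet density times a positive continuous weight. For both sequences, the sojourn vector of the window therefore has a density bounded below on a fixed cube around $(2a/n,\dots,2a/n)$. So the window law dominates $c$ times a translate of the law that is uniform on this cube, uniform on $\{0,1\}$ in coordinate $e$, and zero in the other counts.

Form groups containing one window for each count coordinate. The law of a group dominates $c\,\Lambda*\Lambda'$ for some probability $\Lambda'$, and there are at least $cK$ independent groups. Apply the binomial tail bound to the number of groups that take this component, and average over the end states. ∎

### 2.2 The exponent $\nu$

Let $\mathcal V$ be the space of pairs of real matrices supported on the entries attached to the statistics. Let $\mathcal E\subset\mathcal V$ correspond to the entries attached to $H$. Define

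$$\mathcal T=\{([A,D_0]+aI,\ [A,D_1]+bD_1):\ A\in\mathbb R^{n\times n},\ a,b\in\mathbb R\},\qquad \nu=\dim\,(\mathcal E+\mathcal T)/\mathcal T.\tag{4}$$

A model is called *generic* if the following two conditions hold.

**(G1)** $D_1$ is invertible, and the matrices $D_1^kD_0D_1^{-k}$, $k\ge0$, generate the Lie algebra $\mathfrak{gl}_n(\mathbb R)$.

**(G2)** $\dim(\mathcal E+\mathcal T)$ takes at $(D_0,D_1)$ its largest value over all pairs in $\mathcal V$.

**Lemma 3** *Almost every model is generic. All generic models have the same $\nu$, and $1\le\nu\le q$. For the full vector, $\nu\ge2n-2$, and $\nu=n^2-1$ if all rates are positive.*

*Proof.* Each condition says that some polynomial in the rates, from a given family, does not vanish. It is enough to check it at one point, possibly on the boundary of the parameter set.

For (G1), take $D_1$ diagonal with distinct ratios $D_1(j,j)/D_1(i,i)$, $i\ne j$. By a Vandermonde argument, the span of the conjugates contains the matrix unit of every transition of $D_0$. These units generate $\mathfrak{sl}_n$, and $\operatorname{tr}D_0\ne0$.

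For (G2), the maximum is attained on a dense subset of $\mathcal V$, hence at a pair whose rate entries are positive. The dimension is unchanged by simultaneous diagonal conjugation and by adding a multiple of $I$ to $D_0$. By the Perron–Frobenius theorem, these operations turn the pair into a model.

If the pair in (4) vanishes, the traces of its first component and of $D_1^{-1}$ times its second give $a=b=0$. Then $A$ is scalar by (G1). So $\dim\mathcal T=n^2+1$, and $\nu$ is constant on generic models.

Every $(E_0,E_1)\in\mathcal T$ satisfies

$$\operatorname{tr}(D_0^kE_0)=a\operatorname{tr}D_0^k,\qquad \operatorname{tr}(D_1^kE_1)=b\operatorname{tr}D_1^{k+1}\qquad(k\ge0).$$

Suppose this pair has exactly one nonzero entry. If the entry is off-diagonal, $k=0$ gives $a=b=0$, and the other equations contradict irreducibility. If it is diagonal, $k=0,1$ give $nD_0(i,i)=\operatorname{tr}D_0$ or $D_1(i,i)\operatorname{tr}D_1=\operatorname{tr}D_1^2$, which fail almost everywhere. Hence $\nu\ge1$.

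For the full vector we have $\mathcal E+\mathcal T=\mathcal V+\mathcal T$, because a diagonal $A$ and suitable $a,b$ cancel the deleted entries. If all rates are positive, this gives $\nu=2n^2-(n^2+1)$. In general, the $2n$ trace forms above with $k<n$ are independent on diagonal pairs for almost every model, as one checks at diagonal $D_1=-D_0$ with distinct entries. They map $\mathcal T$ into a plane, so $\nu\ge2n-2$. ∎

From now on the model is generic. Select $\nu$ coordinates of $H$ whose attached entries give a basis of $(\mathcal E+\mathcal T)/\mathcal T$. We write $v\in\mathbb C^\nu$ for a vector $u$ supported on these coordinates.

**Lemma 4** *There are analytic functions $v(u),A(u),a(u),b(u)$ near $0$, equal to $0,I,0,0$ at $u=0$, such that for every history*

$$P_y(u)=e^{a(u)t+b(u)K}A(u)\,P_y(v(u))\,A(u)^{-1}.\tag{5}$$

*Proof.* Consider

$$\Psi(u,A,a,b)=\big(A(D_0(u)+aI)A^{-1},\ e^bAD_1(u)A^{-1}\big).$$

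Its rank is $\dim(\mathcal E+\mathcal T)$ computed at $(D_0(u),D_1(u))$. By (G2), the rank is constant near $(0,I,0,0)$, so the local image is an analytic manifold. The restriction of $\Psi$ to the variables $(v,A,a,b)$ is a submersion onto this manifold, and has an analytic section through $(0,I,0,0)$. Apply the section to $(D_0(u),D_1(u))$ and substitute in the product defining $P_y$. ∎

**Lemma 5** *For a word $w$, let $Y_e(w)$ be the traceless part of $P_w(0)^{-1}\partial_{v_e}P_w(0)$. For some $K_0\ge n$, the image of $(1/R,R)^{K_0}$ under $w\mapsto(P_w(0),Y_1(w),\dots,Y_\nu(w))$ has non-empty interior in $GL_n(\mathbb R)\times\mathfrak{sl}_n(\mathbb R)^\nu$.*

*Proof.* We compute modulo terms of degree two in $v$. Add to $D_0(v)$ a linear form times $I$, and multiply $D_1(v)$ by one plus a linear form, so that $\operatorname{tr}D_0(v)$ and $\det D_1(v)$ become constant. This changes neither the map nor the classes of $\partial_{v_e}(D_0,D_1)$ modulo $\mathcal T$. Now $P_w$ lies in the Lie group of matrices $g(I+\sum v_eY_e)$ with $Y_e$ traceless. Its Lie algebra is $\mathfrak g=\mathfrak{gl}_n\oplus\bigoplus_e v_e\mathfrak{sl}_n$.

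Let $\mathfrak s(w)$ be the real span of the matrices $P_w^{-1}\partial_{\tau_k}P_w$. These equal $P_{w'}^{-1}D_0(v)P_{w'}$, where $w'$ is the prefix of length $k-1$. Thus, for any two words,

$$\mathfrak s(w\tilde w)=\mathfrak s(w)+P_w^{-1}\mathfrak s(\tilde w)P_w .$$

Choose $w$ such that $\mathfrak s=\mathfrak s(w)$ has maximal dimension. Then $\mathfrak s(\tilde w)\subset P_w\mathfrak sP_w^{-1}$ for every $\tilde w$, and taking $\tilde w=w$ shows that the right side is $\mathfrak s$.

Prefixing one letter to $w$ now shows that every $D_1(v)e^{\tau D_0(v)}$ normalizes $\mathfrak s$. Letting $\tau\to0$ and differentiating, we find that $D_1(v)$ normalizes $\mathfrak s$ and $[D_0(v),\mathfrak s]\subset\mathfrak s$. Conjugating this inclusion by the $P_{w'}$ shows that $\mathfrak s$ is a Lie algebra. By (G1), it projects onto $\mathfrak{gl}_n$.

The kernel of this projection is a submodule of $\mathfrak{sl}_n\otimes\mathbb R^\nu$. Since the adjoint representation is absolutely irreducible, the kernel is $\mathfrak{sl}_n\otimes F$ for a subspace $F$. Suppose $0\ne h\perp F$, and substitute $v=\varsigma h$ with $\varsigma^2=0$. Then $\mathfrak s$ becomes the graph of a derivation from $\mathfrak{gl}_n$ to $\mathfrak{sl}_n$. Such a derivation is inner, so the graph is $(I+\varsigma A)\,\mathfrak{gl}_n\,(I-\varsigma A)$ for some $A$.

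Let $(E_0,E_1)$ be the derivative of $(D_0(v),D_1(v))$ along $h$. Since $D_0+\varsigma E_0$ lies in the graph, $E_0=[A,D_0]$. Since $D_1+\varsigma E_1$ normalizes it, $D_1^{-1}(E_1-[A,D_1])$ is scalar. Hence $(E_0,E_1)\in\mathcal T$, contrary to the choice of the coordinates $v$.

Therefore $\mathfrak s=\mathfrak g$, and the map is a submersion at $w$. Appending letters preserves this property. By analyticity, it holds at almost every word of the same length. ∎

### 2.3 The results

Write $D_0(v)=\sum_\beta D_0^{(\beta)}v^\beta$ and $D_1(v)=\sum_\beta D_1^{(\beta)}v^\beta$. For $\alpha\in\mathbb N^\nu$, define $n\times n$ matrices $Z_t^\alpha$ by $Z_0^0=I$, $Z_0^\alpha=0$ for $\alpha\neq0$, and

$$dZ_t^\alpha=\sum_{\beta\le\alpha}D_0^{(\beta)}Z_t^{\alpha-\beta}\,dt+\Big(\sum_{\beta\le\alpha}D_1^{(\beta)}Z_{t-}^{\alpha-\beta}-Z_{t-}^\alpha\Big)dN_t.\tag{6}$$

**Theorem 1** *Consider a generic model satisfying (P). For sufficiently small $\varepsilon>0$, put $L=\log(1/\varepsilon)$ and*

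$$d_\nu(\varepsilon)=\begin{cases}L&\text{if }\nu=1,\\ (L/\log L)^\nu&\text{if }\nu\ge2.\end{cases}$$

i) *Filter for the moments. For $p\ge1$, the state $(t,N_t,(Z_t^\alpha)_{|\alpha|\le p})$, of dimension $n^2\binom{p+\nu}{\nu}+2$, determines $\mathbb E[H_t^\gamma\mathbf 1_{\{X_0=i,X_t=j\}}\mid y]$ exactly, for all $\gamma\in\mathbb N^q$ with $|\gamma|\le p$ and every history. Any filter giving the conditional moments of $H_t$ up to order $p$ on all regular histories has dimension at least $\binom{p+\nu}{\nu}-1$.*

ii) *Filter for the law. There is a recursive filter of dimension at most $Cd_\nu(\varepsilon)$ which gives the conditional law of $(X_0,X_t,H_t)$ within $\varepsilon$ in total variation on every regular history. If $R$ exceeds a constant depending only on the model, then with probability at least $1-\varepsilon$ its error is at most $\varepsilon$ for all $t\ge0$ simultaneously.*

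iii) *Optimality. Any filter giving the conditional law of $H_t$ within $\varepsilon$ in total variation on every regular history has dimension at least $c\,d_\nu(\varepsilon)$. In particular, no finite-dimensional filter gives this law exactly on all regular histories.*

**Remark 1** Without genericity, the upper bounds hold with $q$ in place of $\nu$, by taking $v=u$. Recursion (6) itself needs no assumption on the model. At first order, multiplying it by $x_0$ and normalizing gives the filters of [Ledoux, 2005]. In equation (8) of that paper, the term $D_1(j,i)\langle\widehat X_{s-},e_i\rangle e_j$ should be added to the numerator of the gain. This is seen by comparison with its equation (10) when every move from $i$ to $j$ causes a failure.

*Proof.* Steps 1 and 2 give the upper bounds, and Steps 3 to 6 the lower bounds.

**Step 1: the filters.** By (6), $Z_t^\alpha$ is the coefficient of $v^\alpha$ in $P_y(v)$. By (5), the state in i) determines the Taylor polynomial of degree $p$ of $P_y(u)$ in all $q$ variables. Formula (2) then gives the moments.

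For ii), add a shift register holding the last $K_1$ failure times. While $K\le K_1$, the state contains the history and the read-out is exact.

Let $K>K_1$ and let $y$ be regular. The conditional law of $(X_0,X_t)$ is given exactly by $Z_t^0$. It remains to approximate the law $\pi$ of $H_t$ given $y$, $X_0=i$ and $X_t=j$. Its cumulant function is $\kappa(u)=\log(P_y(u)_{ji}/P_y(0)_{ji})$, and the state determines the Taylor polynomial $\kappa^{[p]}$ of degree $p$.

By Lemma 1, $|\kappa|\le CK$ on $|u|\le\delta$. Chernoff's bound shows that $\pi$ has mass at most $Ce^{-K}$ outside a box $[0,CK]^q$. For $\zeta\le\delta/2$, take as read-out the density

$$f(h)=(2\pi)^{-q}\int_{|\xi|\le\zeta}\exp\big(\kappa^{[p]}(\mathrm i\xi)-\mathrm i\xi\cdot h\big)\,d\xi\tag{7}$$

on this box, and zero outside. The reference measure is counting measure for the counts and Lebesgue measure for the sojourn times.

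We compare $f$ with the density of $\Lambda^{*\lfloor cK\rfloor}*\pi'$ from Lemma 2 by Fourier inversion. The frequencies of the counts range over $[-\pi,\pi]$.

- On $|\xi|\le\zeta$, Cauchy's estimate gives $|\kappa-\kappa^{[p]}|\le CK(\zeta/\delta)^{p}$. If this is at most one, the two transforms differ by at most $CK(\zeta/\delta)^p+Ce^{-cK}$.
- On $|\xi|>\zeta$, we have $|\widehat\Lambda|\le e^{-c\zeta^2}$. Since $\widehat\Lambda$ is square integrable, this region contributes at most $Ce^{-cK\zeta^2}$.

After integration over the box, the total variation error is at most

$$CK^{q+1}\big((\zeta/\delta)^p+e^{-cK\zeta^2}\big),\tag{8}$$

whenever this quantity is at most one.

Take $\zeta^2=C_1(L+\log K)/K$, with $C_1$ so large that the second term in (8) is at most $\varepsilon/2$. We have $L+\log K\le L(2+\log(K/L))$ for $K\ge L$. So there is $C_2\ge e^8$ such that $\zeta/\delta\le(L/K)^{1/4}$ for $K\ge C_2L$. The first term is then at most $CK^{q+1}(L/K)^{p/4}$, which decreases in $K$ once $p>4(q+1)$. For small $\varepsilon$, it is at most $\varepsilon/2$ for all $K\ge K_1$ with the choices

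$$K_1=\lceil C_2L\rceil,\ \ p=\lceil L\rceil\quad(\nu=1),\qquad K_1=\lceil L^{3/2}\rceil,\ \ p=\lceil9L/\log L\rceil\quad(\nu\ge2).$$

The dimension is $K_1+n^2\binom{p+\nu}{\nu}+2\le Cd_\nu(\varepsilon)$.

**Step 2: regular histories are typical.** By (P), the failure intensity lies between two positive constants $\underline\lambda$ and $\overline\lambda$. Hence

$$\mathbb P(\tau_1+\dots+\tau_{K+1}>RK)\le2^{K+1}e^{-\underline\lambda RK/2}.$$

Also, more than $K/4$ of $\tau_1,\dots,\tau_K$ are below $1/R$ with probability at most $2^K(\overline\lambda/R)^{K/4}$. For large $R$, both bounds are at most $e^{-K}$. If neither event occurs and $K,R\ge4$, the history is regular whenever $N_t=K$. Summing over $K>K_1$ completes the proof of ii).

**Step 3: choice of $\nu+1$ words.** In the open set of Lemma 5, choose a point whose first component $g$ has simple spectrum. The matrix $g$ is positive and invertible. Select an eigenvalue of largest modulus among those other than the Perron eigenvalue. Let $\rho$ be its ratio to the Perron eigenvalue, so that $0<|\rho|<1$.

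By Lemma 5, we can choose words $w_0,\dots,w_\nu$ with $P_{w_i}(0)=A_igA_i^{-1}$. Here the real matrices $A_i$ near $I$ and the matrices $Y_e(w_i)$ vary freely in open sets.

Let $g_i(v)$ be $P_{w_i}(v)$ divided by the analytic continuation of its Perron eigenvalue. Near $v=0$ it is analytically diagonalizable, and its eigenvalues other than $1$ have modulus at most some $\vartheta<1$. Let $l_i,r_i$ be left and right eigenvectors for the eigenvalue $1$, positive at $v=0$. Let $l_i',r_i'$ be those for the eigenvalue $\rho_i(v)$ with $\rho_i(0)=\rho$. Normalize them by $l_ir_i=l_i'r_i'=1$.

We use the notation $(l\wedge l')(r\wedge r')=(lr)(l'r')-(lr')(l'r)$. The $A_i$ can be chosen so that, at $v=0$,

$$l_0r_\nu'\ne0,\qquad(l_{i+1}\wedge l_{i+1}')(r_i\wedge r_i')\ne0\quad(1\le i<\nu),\qquad l_1'D_0r_1\ne0.\tag{9}$$

Indeed, each expression is a rational function of the $A_i$ which is not identically zero on complex matrices. For the first two, note that $GL_n(\mathbb C)$ is transitive on pairs of independent vectors. For the last, arrange that $r_1$ is not an eigenvector of $D_0$ and that $r_1'=D_0r_1$.

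Next,

$$\rho^{-1}\partial_{v_e}\rho_i(0)=l_i'Y_e(w_i)r_i'-l_iY_e(w_i)r_i$$

is a nonzero linear form in $Y_e(w_i)$. So we can also arrange that the functions $\xi_i=\rho_i(v)-\rho$, $1\le i\le\nu$, are local coordinates at $0$ in $\mathbb C^\nu$. These words are now fixed, independently of $p$.

**Step 4: a history with $O(p^\nu)$ failures.** Let $\Gamma$ and $\Gamma'\ge\Gamma+n^2$ be large integers. Until they are fixed in Step 5, constants do not depend on them. Let $\mathbf m=(m_1,\dots,m_\nu)$ range over the integer points of $[\Gamma p,(\Gamma+n^2)p]^\nu$.

For each $(m_2,\dots,m_\nu)$, form the block which reads, in chronological order,

$$w_1^{2\Gamma'p}\;w_2^{m_2}\cdots w_\nu^{m_\nu}\;w_0^{\Gamma'p}.$$

There is one block if $\nu=1$. Let $z$ be the concatenation of the blocks, and put $\ell_z(v)=\mathbf 1^\top P_z(v)x_0$. In the block of $(m_2,\dots,m_\nu)$, let $k(\mathbf m)$ be the position in $z$ of the letter at which the last $m_1$ copies of $w_1$ begin. Set $G_{\mathbf m}=g_\nu^{m_\nu}\cdots g_1^{m_1}$.

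We claim that, uniformly on a fixed neighbourhood of $v=0$,

$$\partial_{\tau_{k(\mathbf m)}}\log\ell_z=\phi_{\mathbf m}+O(\vartheta^{\Gamma'p}),\qquad\text{where }\ \phi_{\mathbf m}=\frac{l_0G_{\mathbf m}D_0(v)r_1}{l_0G_{\mathbf m}r_1}.\tag{10}$$

Differentiation inserts the factor $D_0(v)$ just to the right of $G_{\mathbf m}$. By (3) with $b=l_1(0)$, the column $\sigma$ entering the block satisfies $|l_1(v)\sigma|\ge c|\sigma|$ for small $v$. After at least $\Gamma'p$ copies of $w_1$, it is thus proportional to $r_1+O(\vartheta^{\Gamma'p})$. In the same way, the row to the left of $G_{\mathbf m}$ is proportional to $l_0+O(\vartheta^{\Gamma'p})$. Finally, $G_{\mathbf m}$ is bounded and

$$l_0G_{\mathbf m}r_1=\Delta+O(\vartheta^{\Gamma p}),\qquad\Delta=(l_0r_\nu)\prod_{1\le i<\nu}l_{i+1}r_i,\qquad\Delta(0)>0.$$

This proves (10).

Let $\mathbf m^+$ be $\mathbf m$ with its last coordinate increased by one. Then

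$$\phi_{\mathbf m^+}-\phi_{\mathbf m}=\frac{(l_0\wedge l_0g_\nu)\,(\wedge^2g_\nu)^{m_\nu}\cdots(\wedge^2g_1)^{m_1}\,(r_1\wedge D_0(v)r_1)}{(l_0G_{\mathbf m}r_1)(l_0G_{\mathbf m^+}r_1)}.\tag{11}$$

Let $\psi_{\mathbf m}$ be the same fraction with denominator $\Delta^2$. The eigenvalues of $\wedge^2g_i(v)$ have modulus at most $|\rho|+C|v|$. On $|v|\le1/\Gamma$, the numerator is therefore at most $C^p|\rho|^{\nu\Gamma p}$ in modulus, and

$$\big|(\partial_{\tau_{k(\mathbf m^+)}}-\partial_{\tau_{k(\mathbf m)}})\log\ell_z-\psi_{\mathbf m}\big|\le C^p|\rho|^{\nu\Gamma p}\vartheta^{\Gamma p}+C\vartheta^{\Gamma'p}.\tag{12}$$

**Step 5: the cumulants can be moved independently.** Write $\equiv$ for equality of the Taylor polynomials of degree $p$ at $v=0$.

The number $\rho$ is a simple eigenvalue of $\wedge^2g_i(0)$, since a product of two non-Perron eigenvalues has smaller modulus. Write the characteristic polynomial of this matrix as $(x-\rho)\chi(x)$, with $\chi(\rho)\ne0$. Let $\Pi_i=(r_i\wedge r_i')(l_i\wedge l_i')$ be the spectral projector for $\rho_i(v)$. The matrix $\chi(\wedge^2g_i)(I-\Pi_i)$ vanishes at $v=0$, so

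$$\chi(\wedge^2g_i)^{p+1}\equiv\chi(\rho_i)^{p+1}\Pi_i.$$

For $|\alpha|\le p$, expand

$$\prod_{i=1}^\nu(x_i/\rho)^{\Gamma p}\chi(x_i)^{p+1}(x_i-\rho)^{\alpha_i}=\sum_{\mathbf m}f_{\alpha,\mathbf m}x^{\mathbf m}.$$

Only exponents $\Gamma p\le m_i<(\Gamma+n^2)p$ occur, and $\sum_{\mathbf m}|f_{\alpha,\mathbf m}|\le C^p|\rho|^{-\nu\Gamma p}$. By the definition of $\psi_{\mathbf m}$,

$$\sum_{\mathbf m}f_{\alpha,\mathbf m}\psi_{\mathbf m}\equiv U\xi^\alpha,$$

where

$$U=\frac{(l_0\wedge l_0g_\nu)\Pi_\nu\cdots\Pi_1(r_1\wedge D_0(v)r_1)}{\Delta^2}\prod_{i=1}^\nu(\rho_i/\rho)^{\Gamma p}\chi(\rho_i)^{p+1}.$$

At $v=0$, the numerator of the fraction is $(\rho-1)\,l_0r_\nu$ times the product of the quantities in (9). It is nonzero. Hence, for large $\Gamma$, we have $|U|\ge C^{-p}$ on $|v|\le1/\Gamma$.

Fix a monomial $v^\gamma$ with $1\le|\gamma|\le p$. In the coordinates $\xi$, the function $v^\gamma/U$ is analytic and bounded by $C^p$ on $|\xi|\le c/\Gamma$. Its coefficients of degree at most $p$ are thus bounded by $(C\Gamma)^p$. It follows that

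$$v^\gamma\equiv\sum_{\mathbf m}a_{\mathbf m}\psi_{\mathbf m}\qquad\text{with}\qquad\sum_{\mathbf m}|a_{\mathbf m}|\le(C\Gamma)^p|\rho|^{-\nu\Gamma p}.\tag{13}$$

Replace each $\psi_{\mathbf m}$ in (13) by the difference of derivatives in (12). By Cauchy's estimate on $|v|\le1/\Gamma$, the Taylor coefficients of degree at most $p$ change, in $\ell^1$ norm, by at most

$$(C\Gamma^2\vartheta^\Gamma)^p+(C\Gamma^2|\rho|^{-\nu\Gamma}\vartheta^{\Gamma'})^p.$$

Fix $\Gamma$, and then $\Gamma'$, so that this is at most $1/2$ for all $p\ge1$. From now on constants may depend on them. The word $z$ has $K\le Cp^\nu$ letters.

Let $d=\binom{p+\nu}{\nu}-1$. For $h\in\mathbb R^K$ near $0$, let $\Phi(h)\in\mathbb R^d$ list the Taylor coefficients of degrees $1,\dots,p$ of $\log\ell_{z+h}(v)$. Up to factorials, these are the conditional cumulants of the selected statistics.

Taking the real parts of the $a_{\mathbf m}$, we have obtained a linear map $B_0:\mathbb R^d\to\mathbb R^K$ of norm at most $C^p$ such that $\Phi'(0)B_0-I$ has $\ell^1$ operator norm at most $1/2$. Thus $\Phi'(0)$ has a right inverse $B$ of norm at most $C^p$.

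By Lemma 1, $\Phi$ is analytic and bounded by $C^p$ for complex $|h|\le\delta$. Therefore

$$|\Phi(h)-\Phi(-h)-2\Phi'(0)h|_1\le C^p|h|^2\qquad(|h|\le\delta/2).$$

Take $\eta=C_3^{-p}$ with $C_3$ large. For $|x|_1=\eta$, all letters of $z\pm Bx$ lie in $(1/R,R)$, so these histories are regular, and

$$|\Phi(Bx)-\Phi(-Bx)|_1\ge\eta.\tag{14}$$

**Step 6: the lower bounds.** Consider a filter of dimension less than $d$. The map $x\mapsto Z(z+Bx)$ is continuous on the sphere $|x|_1=\eta$ of $\mathbb R^d$. By the Borsuk–Ulam theorem, two histories $z\pm Bx$ have the same state. By (14), their cumulants up to order $p$ differ, and hence so do their moments. This completes the proof of i).

Suppose now that this filter has error at most $\varepsilon$. The two conditional laws $\pi_\pm$ then satisfy $\|\pi_+-\pi_-\|\le2\varepsilon$. Let $\kappa_\pm(v)$ be their cumulant functions. Lemma 1 and the Schwarz lemma give $|\kappa_\pm(v)|\le CK|v|$ on $|v|\le\delta$.

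Put $\varrho=\delta p^{1-\nu}/2$. On $|v|\le\varrho$, both $\kappa_\pm(v)$ and $\kappa_\pm(2\operatorname{Re}v)$ are bounded by $Cp$. The Cauchy–Schwarz inequality for the measure $|\pi_+-\pi_-|$ gives

$$\big|e^{\kappa_+(v)}-e^{\kappa_-(v)}\big|\le\sqrt{2\varepsilon}\,\big(e^{\kappa_+(2\operatorname{Re}v)}+e^{\kappa_-(2\operatorname{Re}v)}\big)^{1/2}.$$

So $|e^{\kappa_+-\kappa_-}-1|\le C^p\sqrt\varepsilon$ on this polydisc.

Either $C^p\sqrt\varepsilon>1/2$, or continuity from $v=0$ gives $|\kappa_+-\kappa_-|\le2C^p\sqrt\varepsilon$ there. In the second case, Cauchy's estimate and (14) give $\eta\le C^p\varrho^{-p}\sqrt\varepsilon$. In both cases,

$$L\le2p\log(Cp^{\nu-1}).$$

For a small constant $c$ and small $\varepsilon$, this inequality fails with $p=\lfloor cL\rfloor$ when $\nu=1$, and with $p=\lfloor cL/\log L\rfloor$ when $\nu\ge2$. For this $p$, the dimension is therefore at least $\binom{p+\nu}{\nu}-1\ge c\,d_\nu(\varepsilon)$. This proves iii). ∎

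## 3 Conclusion

For generic Littlewood models satisfying (P), the whole conditional law of the hidden statistics can be filtered over an infinite horizon, on all regular histories, in a dimension polylogarithmic in $1/\varepsilon$. Theorem 1 gives the exact order of this dimension among continuous filters. When all rates are positive, the exponent is $n^2-1$, although there are $2n^2$ statistics.

The orders are in $\varepsilon$ and $p$ for a fixed model, and we have not optimized the dependence of the constants on $n$ or studied rounding errors. The lower bound concerns the worst regular history, so it does not cover filters that are only required to be accurate in probability. Assumption (P) excludes the Markov modulated Poisson process, for which Lemma 1 would need a different treatment of bursts of failures.
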